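# The Exact Approximation Ratio of Stochastic Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic greedy, a standard fast algorithm for maximizing a monotone submodular function under a cardinality constraint. With $(n/k)\log(1/\varepsilon)$ random candidates per step, it is known to come within $O(\varepsilon)$ of the optimal ratio $1-1/e$, but its true worst case has remained undetermined. We determine it exactly, for every cardinality $k$, every sampling rate, and every number of steps. The worst case over $k$ has a closed form, which equals $1-1/e-(1+o(1))\varepsilon^2/(2e)$ as $\varepsilon\to0$. Half of the customary sample size is therefore asymptotically necessary and sufficient for a given accuracy. We also show that $n/k$ candidates per step is the sharp threshold for matching the exponential convergence rate of the full greedy algorithm. Finally, we obtain the exact asymptotic ratio for weakly submodular objectives, which arise in feature selection.

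## 1 Introduction

Proposed by Mirzasoleiman et al. (2015), and independently by Buchbinder et al. (2017), stochastic greedy (SG) is a randomized algorithm for choosing $k$ out of $n$ elements so as to maximize a monotone submodular function. At each step it draws $m$ random candidates and adds the one with the largest marginal gain. It is widely used for data summarization, training set selection, and feature selection.

The case $m=n$ is the classical greedy algorithm, whose worst case ratio is exactly $1-(1-1/k)^k$ (Nemhauser et al., 1978). The limit $1-1/e$ cannot be improved with polynomially many function evaluations (Nemhauser and Wolsey, 1978). For $m=(n/k)\log(1/\varepsilon)$, the original analysis of SG gives the ratio
$$
1-e^{-(1-\varepsilon)}\ \ge\ 1-1/e-\varepsilon, \tag{1}
$$
and this bound is the usual basis for choosing $m$. It does not, however, tell us *how much is actually lost by subsampling*.

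Later work has mainly followed two lines. The first broadens the analysis of SG. Hassidim and Singer (2017) studied greedy rules whose steps are approximately optimal in expectation, Khanna et al. (2017) treated weakly submodular functions, and Sakaue (2020) treated nonmonotone ones. Hashemi et al. (2022) studied the probability of recovering the optimal set and proposed increasing sample sizes. The second line concerns the query complexity of the problem itself. Li et al. (2022) gave a deterministic algorithm with $O(n/\varepsilon)$ evaluations, and Peng and Rubinstein (2025) showed that any constant ratio requires nearly $n$ evaluations. To our knowledge, (1) remains the best guarantee for SG that is uniform in $n$ and $k$, and no matching instance is known for any $\varepsilon\in(0,1)$.

Our aim is to close this gap. We obtain the following results.

- For every $k$, sampling rate, and number of steps, we give the exact worst case ratio of SG. It is approached by weighted coverage functions.
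- The worst case over $k$ has a closed form, and the loss relative to $1-1/e$ is of order $\varepsilon^2$. At $\varepsilon=0.1$ the exact ratio is $0.629$, whereas (1) gives $0.593$.
- With $m=cn/k$ and $\beta k$ steps, the worst case optimality gap is of order $e^{-\min\{c,1\}\beta}$. The standard analysis gives only $e^{-(1-e^{-c})\beta}$.
- For functions with submodularity ratio $\gamma$, the limiting worst case gap is the $\gamma$th power of the submodular one.

The reason that (1) is loose is as follows. A sample can miss every good element only if good elements are scarce. In that case the algorithm is likely to select an element of the optimal set, and doing so speeds up all later steps. Tracking such selections goes back to the analysis of deterministic greedy by Conforti and Cornuéjols (1984). We measure their exact worth with a potential built from the rank selection probabilities that Chen et al. (2025) derived for subsampled forward selection under an orthogonal design, where the objective is additive. New monotonicity properties of these probabilities make the potential a supermartingale for every monotone submodular function.

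## 2 Preliminaries

### 2.1 Setup and notation

Let $V$ be a set of $n$ elements, and let $f:2^V\to[0,\infty)$ be monotone and not identically zero, with $f(\emptyset)=0$. Write $f(v\mid S)=f(S\cup\{v\})-f(S)$. Except in Section 6, we assume that $f$ is submodular, meaning that $f(v\mid S)\ge f(v\mid S')$ whenever $S\subseteq S'$ and $v\notin S'$. For $1\le k\le n$, put $\mathrm{OPT}_k=\max_{|S|\le k}f(S)$ and fix a maximizer $O$ with $|O|=k$. All logarithms are natural, $z_+=\max\{z,0\}$, and $0^0=1$.

### 2.2 Algorithm

**Stochastic greedy.** Start from $S_0=\emptyset$. Given $S_t$, draw a uniform subset of $V\setminus S_t$ of size $m$, or take all of $V\setminus S_t$ if it is smaller. Add the sampled element with the largest gain $f(v\mid S_t)$ to obtain $S_{t+1}$, breaking ties by a fixed order. If $S_t=V$, set $S_{t+1}=V$. The output after $T$ steps is $S_T$, and its *ratio* is $\mathbb E[f(S_T)]/\mathrm{OPT}_k$. The usual algorithm has $T=k$.

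**The selected rank.** List the $N=n-t$ remaining elements in decreasing order of gain, using the same tie rule, and let $J$ be the rank of the selected element. Given $J\ge j$, the sample is uniform among the last $N-j+1$ ranks, so it contains rank $j$ with probability at least $\min\{m/n,1\}$. Hence, for any $p\in(0,1)$ with $m\ge pn$ and $q=1-p$, conditionally on the past,
$$
\mathbb P(J>j)\le q\,\mathbb P(J>j-1),\qquad j\ge1. \tag{2}
$$
The guarantees in Sections 4 and 5 use no other property of the sampling. In particular, they cover sampling with replacement, for which (2) holds with $q=e^{-m/n}$.

### 2.3 The optimality gap

We track the gap and the number of missing optimal elements,
$$
G_t=\big(\mathrm{OPT}_k-f(S_t)\big)_+,\qquad r_t=|O\setminus S_t|.
$$
Monotonicity and submodularity give
$$
\sum_{v\in O\setminus S_t}f(v\mid S_t)\ge G_t. \tag{3}
$$
When $m\ge cn/k$, the standard analysis bounds each step separately and obtains
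$$
\mathbb E[G_T]\le e^{-(1-e^{-c})T/k}\,\mathrm{OPT}_k. \tag{4}
$$
This is (1) for $T=k$ and $\varepsilon=e^{-c}$. We will instead follow the pair $(G_t,r_t)$.

## 3 Properties of the rank process

### 3.1 Survival probabilities

Fix $p\in(0,1)$ and $q=1-p$. Consider an infinite ranked list from which each step removes the $i$th remaining item with probability $pq^{i-1}$. This process generates the infinite Mallows permutation (Gnedin and Olshanski, 2010). Let $d_j^u$ be the probability that the item of original rank $j$ survives $u$ steps. Conditioning on the first step gives
$$
d_j^0=1,\qquad d_j^{u+1}=q^jd_j^u+(1-q^{j-1})d_{j-1}^u,\qquad j\ge1, \tag{5}
$$
where the last term vanishes for $j=1$. The numbers $1-d_j^u$ are the limiting weights of Chen et al. (2025), and (5) is their recurrence.

Put $D_r^u=\sum_{j=1}^r d_j^u$, with $D_0^u=0$. Summing (5) yields
$$
D_r^{u+1}=D_r^u-(1-q^r)d_r^u=q^rD_r^u+(1-q^r)D_{r-1}^u. \tag{6}
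$$
Thus $D_r^u=\mathbb E[Y_u\mid Y_0=r]$, where $Y$ is the Markov chain that moves from $y$ to $y-1$ with probability $1-q^y$ and otherwise stays at $y$. For $r\ge1$, define
$$
M_r(u)=\frac{D_r^u}{r},\qquad
\lambda_r(u)=1-\frac{M_r(u+1)}{M_r(u)}=(1-q^r)\frac{d_r^u}{D_r^u}. \tag{7}
$$
In the limit $m/n\to p$, the quantity $M_r(u)$ is the expected relative gap of SG after $u$ steps on an additive function with $r$ equally valuable elements. Its rate of decay is $\lambda_r(u)$.

### 3.2 Basic properties

The worst case of the full greedy algorithm has rate $1/r$. The next lemma lets us compare $\lambda_r(u)$ with that rate.

**Lemma 3.1 (Monotonicity of rates).** *For integers $r\ge1$ and $u\ge0$, the following hold.*

*(a) $M_r(u)$ is nondecreasing in $r$, and $\lambda_r(u)\le p$.*

*(b) $\lambda_r(u)$ is nondecreasing in $u$ and nonincreasing in $r$.*

*(c) If $r\ge2$ and $\lambda_r(u)<1/r$, then $\lambda_{r-1}(u)<1/(r-1)$.*

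### 3.3 Continuous approximation

For $c>0$ and $\tau\ge0$, let
$$
\rho_c(\tau)=\frac1c\log\big(1+(e^c-1)e^{-c\tau}\big). \tag{8}
$$
This function solves $\rho'=-(1-e^{-c\rho})$ with $\rho(0)=1$, and it decreases to zero.

**Lemma 3.2 (Continuous approximation).** *If $q=e^{-c/k}$, then for every integer $u\ge0$,*
$$
\rho_c(u/k)-1/k\ \le\ M_k(u)\ \le\ \rho_c(u/k).
$$

## 4 Main results

We first give the exact ratio for each $k$, and then take the worst case over $k$. All proofs are in Appendix S.1.

### 4.1 Fixed cardinality

For integers $r\ge1$ and $t\ge0$, define
$$
\Phi_r(t)=\max_{u\in\{0,\dots,t\}}\Big(1-\frac1r\Big)^{t-u}M_r(u),\qquad \Phi_0(t)=0. \tag{9}
$$

**Theorem 4.1 (Exact ratio for fixed $k$).** *Fix integers $k\ge1$ and $T\ge0$, and a sampling rate $p\in(0,1)$.*

*(a) For every $n\ge k$, every $m\ge pn$, and every monotone submodular $f$,*
$$
\mathbb E[G_T]\le\Phi_k(T)\,\mathrm{OPT}_k,\qquad\text{and hence}\qquad \mathbb E[f(S_T)]\ge\big(1-\Phi_k(T)\big)\mathrm{OPT}_k .
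$$

*(b) Along any sequence with $n\to\infty$ and $m/n\to p$, there are weighted coverage functions on which the ratio of SG tends to $1-\Phi_k(T)$, whatever the tie rule.*

Formula (9) describes a worst case with two phases. During the first $T-u$ steps, many decoy elements look slightly better than the optimal ones, and SG behaves exactly as full greedy does. During the last $u$ steps, the decoys are worthless and the objective is additive. Subsampling causes harm only in this second phase. Part (a) says that no other arrangement of gains does more harm.

**Example 4.1 (Two elements).** For $k=T=2$, recurrence (5) gives the worst case ratio
$$
1-\max\Big\{\frac{1+q^2}{4},\ \frac{q+q^2-q^3+q^4}{2}\Big\},
$$
which tends to the classical value $3/4$ as $q\to0$.

### 4.2 Worst case over all cardinalities

For $c>1$, let $\rho_*$ be the unique root in $(0,1)$ of $\rho=1-e^{-c\rho}$, and put
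$$
\tau_*=1-\rho_*+\frac1c\log\frac{1-e^{-c}}{\rho_*}.
$$
For $0<c\le1$, put $\tau_*=\infty$. Define
$$
\Gamma(c,\beta)=\begin{cases}\rho_c(\beta),&0\le\beta\le\tau_*,\\[2pt] \rho_*\,e^{\tau_*-\beta},&\beta>\tau_*.\end{cases} \tag{10}
$$

**Theorem 4.2 (Exact ratio uniformly in $k$).** *Fix $c>0$.*

*(a) For all $n$, $k$, $T$, all $m\ge cn/k$, and every monotone submodular $f$, we have $\mathbb E[G_T]\le\Gamma(c,T/k)\,\mathrm{OPT}_k$.*

*(b) Fix $\beta>0$, and take $m=\lceil cn/k\rceil$ and $T=\lceil\beta k\rceil$. The infimum of the ratio of SG over $n$, $k$, and $f$ is exactly $1-\Gamma(c,\beta)$.*

Taking $\beta=1$ settles the case of the usual algorithm.

**Corollary 4.1 (Approximation ratio of SG).** *Let $\varepsilon\in(0,1)$, $c=\log(1/\varepsilon)$, $m=\lceil cn/k\rceil$, and $T=k$. The worst case ratio of SG is*
$$
R(\varepsilon)=\begin{cases}
1-\dfrac{\log(2-\varepsilon)}{\log(1/\varepsilon)},&\varepsilon\ge\varepsilon_0,\\[10pt]
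1-\rho_*e^{-\rho_*}\Big(\dfrac{1-\varepsilon}{\rho_*}\Big)^{1/c},&\varepsilon<\varepsilon_0,
\end{cases}
$$
*where $\varepsilon_0\approx0.273$ is the unique root in $(0,1)$ of $(1-\varepsilon)\log(1/\varepsilon)=(2-\varepsilon)\log(2-\varepsilon)$. As $\varepsilon\to0$,*
$$
R(\varepsilon)=1-\frac1e-\frac{\varepsilon^2}{2e}+O\big(\varepsilon^3\log(1/\varepsilon)\big).
$$
*Consequently, the smallest $c$ that guarantees the ratio $1-1/e-\delta$ is $\frac12\log\frac1{2e\delta}+o(1)$ as $\delta\to0$.*

For $\varepsilon\ge\varepsilon_0$ the decoy phase is absent. At these sample sizes, additive functions are already as hard for SG as arbitrary monotone submodular functions.

## 5 Further comparisons

**Comparison with the standard guarantee.** Table 1 evaluates Corollary 4.1 next to the two bounds in (1). At $\varepsilon=0.1$, the true loss relative to $1-1/e\approx0.6321$ is about thirteen times smaller than the better of those bounds allows.

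| $\varepsilon$ | $1-1/e-\varepsilon$ | $1-e^{-(1-\varepsilon)}$ | exact ratio $R(\varepsilon)$ |
|---|---|---|---|
| $0.5$ | 0.132 | 0.393 | 0.415 |
| $1/e$ | 0.264 | 0.469 | 0.510 |
| $0.2$ | 0.432 | 0.551 | 0.613 |
| $0.1$ | 0.532 | 0.593 | 0.629 |
| $0.01$ | 0.622 | 0.628 | 0.632 |

*Table 1: Guarantees for SG with $(n/k)\log(1/\varepsilon)$ candidates per step.*

**Comparison with full greedy on longer runs.** Greedy is often run for more than $k$ steps in order to nearly reach $\mathrm{OPT}_k$. Its worst case gap after $\beta k$ steps is $e^{-\beta}$. Bound (4) has a smaller exponent for every finite $c$, which suggests that subsampling always slows convergence. By (8) and (10), however, as $\beta\to\infty$,
$$
\Gamma(c,\beta)\sim\begin{cases}c^{-1}(e^c-1)\,e^{-c\beta},&c\le1,\\ \rho_*e^{\tau_*}\,e^{-\beta},&c>1.\end{cases}
$$
The exponent therefore matches that of full greedy exactly when $c\ge1$. Larger samples improve only the constant factor.

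**Proposition 5.1 (Full rate from $n/k$ candidates).** *If $m\ge n/k$, then $\mathbb E[G_T]\le(e-1)e^{-T/k}\,\mathrm{OPT}_k$ for all $T$. Suppose also that $f$ is integer valued and $\mathrm{OPT}_k=f(V)=Q$. Then the expected number of steps until $f(S_T)=Q$ is at most $k(\log Q+1.55)+1$.*

For set cover, this recovers the leading term $k\log Q$ of full greedy. At the same sample size, (4) gives about $1.58\,k\log Q$.

## 6 Weakly submodular objectives

A monotone function has *submodularity ratio* at least $\gamma\in(0,1]$ if
$$
\sum_{v\in\Omega}f(v\mid S)\ge\gamma\,\big(f(S\cup\Omega)-f(S)\big)\qquad\text{for all disjoint }S,\Omega\subseteq V. \tag{11}
$$
Das and Kempe (2011) introduced this condition to analyze forward selection in linear regression with correlated features. Under (11), Khanna et al. (2017) proved the ratio $1-e^{-\gamma}-\varepsilon$ for SG.

**Theorem 6.1 (Weak submodularity).** *Fix $\gamma\in(0,1]$ and $c,\beta>0$. Consider any sequence of instances satisfying (11), with $k\to\infty$, $T/k\to\beta$, $mk/n\to c$, and $n\ge2T$. Then*
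$$
\liminf\ \frac{\mathbb E[f(S_T)]}{\mathrm{OPT}_k}\ \ge\ 1-\Gamma(c,\beta)^\gamma,
$$
*and there is such a sequence along which the ratio converges to this value.*

For $T=k$ and $\varepsilon=e^{-c}\to0$, the limiting ratio is $1-e^{-\gamma}-(1+o(1))\gamma e^{-\gamma}\varepsilon^2/2$. The loss from subsampling is again quadratic.

## 7 Discussion

The worst case of SG combines two simple instances, the classical hard instance for greedy followed by an additive one. Optimizing the time of the switch gives the exact ratio, and it shows that SG needs substantially smaller samples than the standard analysis prescribes.

Our guarantees concern expected values, and the matching instances have $n$ much larger than $k$. When $k$ is a fixed fraction of $n$, the guarantees remain valid but need not be tight, because there is limited room for decoys. Theorem 6.1 is asymptotic in $k$. The exact ratio for nonmonotone objectives remains open.

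## S.1 Proofs

### S.1.1 Proofs for the rank process

**Proof of Lemma 3.1.** By (5), every $d_j^u$ is positive. For $j\ge2$, put $y_j^u=d_{j-1}^u/d_j^u$. Then (5) gives
$$
y_j^{u+1}=\frac{y_j^u}{q^j+(1-q^{j-1})y_j^u}\,\Big(q^{j-1}+(1-q^{j-2})y_{j-1}^u\Big),
$$
where the term involving $y_{j-1}^u$ is absent for $j=2$. The right side is nondecreasing in both $y_j^u$ and $y_{j-1}^u$. Moreover,
$$
y_j^0=1,\qquad y_j^1=\frac{1-pq^{j-2}}{1-pq^{j-1}}\le1 .
$$
Induction on $u$, simultaneously for all $j\ge2$, therefore gives $y_j^{u+1}\le y_j^u\le1$.

(a) Since $y_j^u\le1$, the sequence $d_j^u$ is nondecreasing in $j$. So is its running average $M_r(u)$. Since $1-q^y\le py$ for integers $y\ge0$, we have $\mathbb E[Y_{u+1}\mid Y_u]\ge qY_u$. This gives $\lambda_r(u)\le p$.

(b) The quantity
$$
\frac{D_r^u}{d_r^u}=\sum_{j=1}^r\ \prod_{i=j+1}^r y_i^u
$$
is nonincreasing in $u$. By (7), $\lambda_r(u)$ is nondecreasing in $u$. For $r\ge2$, the ratio $D_{r-1}^u/D_r^u=1-d_r^u/D_r^u$ is also nonincreasing in $u$. This says that $D_{r-1}^{u+1}/D_{r-1}^u\le D_r^{u+1}/D_r^u$, which is $\lambda_{r-1}(u)\ge\lambda_r(u)$.

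(c) If $pr<1$, then $\lambda_{r-1}(u)\le p<1/(r-1)$ by (a). Otherwise $rq\le r-1$, so $rq^r\le(r-1)q^{r-1}$. The hypothesis reads $D_r^u>r(1-q^r)d_r^u$. Subtracting $d_r^u$ gives
$$
D_{r-1}^u>(r-1-rq^r)\,d_r^u\ge(r-1)(1-q^{r-1})\,d_r^u\ge(r-1)(1-q^{r-1})\,d_{r-1}^u .
$$
By (7), this is the conclusion. ∎

**Proof of Lemma 3.2.** Put $\alpha=c/k$, so that $q=e^{-\alpha}$, and let $Y_0=k$. For every integer $y\ge0$,
$$
\mathbb E\big[q^{-Y_{u+1}}-1\mid Y_u=y\big]=q^y(q^{-y}-1)+(1-q^y)(q^{1-y}-1)=q\,(q^{-y}-1).
$$
Hence $\mathbb E[e^{\alpha Y_u}]=1+(e^c-1)e^{-\alpha u}$. Jensen's inequality gives $\alpha\,\mathbb E[Y_u]\le c\,\rho_c(u/k)$, which is the upper bound.

For the lower bound we use Theorem 3.1(b) of Chen et al. (2025). In our notation, its upper bound on the weight $1-d_j^u$ states that, for $j,u\ge1$,
$$
d_j^u\ge g(j-1),\qquad\text{where}\quad g(z)=\frac1{1+(e^{\alpha u}-1)e^{-\alpha z}} .
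$$
This also holds trivially for $u=0$. Since $g$ is nondecreasing with values in $[0,1]$,
$$
D_k^u\ge\int_0^k g(z)\,dz-1=\frac1\alpha\log\frac{e^{c}+e^{\alpha u}-1}{e^{\alpha u}}-1=k\rho_c(u/k)-1 .
$$
Dividing by $k$ completes the proof. ∎

### S.1.2 Proof of Theorem 4.1

We need two lemmas. The first reduces an arbitrary step of SG to three extreme cases. It includes the parameter $\gamma$ for later use in Theorem 6.1.

**Lemma S.1 (One step).** *Let $1\ge x_1\ge\dots\ge x_N\ge0$ and $\gamma\in(0,1]$. Let $I\subseteq\{1,\dots,N\}$ have $r\ge1$ elements and satisfy $\sum_{j\in I}x_j\ge\gamma$. Let $J\in\{1,\dots,N\}$ be a random rank satisfying (2), and let $A\ge B\ge0$. Then*
$$
\mathbb E\Big[(1-x_J)\big(A\,\mathbf 1(J\notin I)+B\,\mathbf 1(J\in I)\big)\Big]
\le\max\Big\{\Big(1-\frac\gamma r\Big)A,\ \ (1-\gamma p)A,\ \ q^rA+(1-q^r)\Big(1-\frac\gamma r\Big)B\Big\}.
$$

**Proof.** Denote the left side by $L(x)$. It is affine and coordinatewise nonincreasing in $x$. By scaling $x$ down, we may assume that $\sum_{j\in I}x_j=\gamma$.

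Write $I=\{j_1<\dots<j_r\}$ and put $a_s=s(x_{j_s}-x_{j_{s+1}})/\gamma$, with the convention $x_{j_{r+1}}=0$. The $a_s$ are nonnegative and sum to one. Since $x$ is nonincreasing,
$$
x_j\ge\sum_{s=1}^r a_s\,x^{(s)}_j,\qquad\text{where}\quad x^{(s)}_j=\frac\gamma s\,\mathbf 1(j\le j_s).
$$
It therefore suffices to bound $L(x^{(s)})$ for each $1\le s\le r$.

Put $P=\mathbb P(J>j_s)$, $H=\mathbb P(J\in\{j_1,\dots,j_s\})$, and $\theta=P/q^s$. By (2), $P\le q^{j_s}\le q^s$, so $\theta\in[0,1]$. For $i\le s$, inequality (2) and $j_s-j_i\ge s-i$ give
$$
\mathbb P(J=j_i)\ge(q^{-1}-1)\,\mathbb P(J>j_i)\ge(q^{-1}-1)\,q^{-(s-i)}P .
$$
Summing over $i$ yields $H\ge(q^{-s}-1)P=\theta(1-q^s)$. Using $B\le A$ in both inequalities below,
$$
\begin{aligned}
L(x^{(s)})&\le PA+\Big(1-\frac\gamma s\Big)\big((1-P-H)A+HB\big)\\
&\le(1-\theta)\Big(1-\frac\gamma s\Big)A+\theta\,h(s),
\end{aligned}
$$
where
$$
h(s)=q^sA+(1-q^s)\Big(1-\frac\gamma s\Big)B .
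$$

We have $(1-\gamma/s)A\le(1-\gamma/r)A$, so it remains to bound $h(s)$. Put $\alpha=-\log q$. For real $s\in[1,r]$,
$$
h(s)=B+(A-B)e^{-\alpha s}-\gamma B\int_0^\alpha e^{-ws}\,dw,
$$
and so
$$
e^{\alpha s}h'(s)=-\alpha(A-B)+\gamma B\int_0^\alpha w\,e^{(\alpha-w)s}\,dw .
$$
The last expression is nondecreasing in $s$. Thus $h'$ can change sign only from negative to positive, and $h(s)\le\max\{h(1),h(r)\}$. Finally, $h(1)=qA+p(1-\gamma)B\le(1-\gamma p)A$, and $h(r)$ is the third term of the maximum. ∎

The second lemma shows that $\Phi$ dominates all three cases.

**Lemma S.2 (Potential inequalities).** *For $r\ge1$ and $t\ge0$, we have $\Phi_{r-1}(t)\le\Phi_r(t)$ and*
$$
\Phi_r(t+1)\ge\max\Big\{\Big(1-\frac1r\Big)\Phi_r(t),\ \ q\,\Phi_r(t),\ \ q^r\Phi_r(t)+(1-q^r)\Big(1-\frac1r\Big)\Phi_{r-1}(t)\Big\}.
$$

**Proof.** For $r=1$, we have $\Phi_1(t)=M_1(t)=q^t$, and all claims are immediate. For $r\ge2$, the first claim follows from (9) and Lemma 3.1(a).

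For $r\ge1$, let $u_r=\min\{u\ge0:\lambda_r(u)\ge1/r\}$, with $u_r=\infty$ if there is no such $u$. The term with index $u$ in (9) equals
$$
\Big(1-\frac1r\Big)^{t-u}\prod_{i=0}^{u-1}\big(1-\lambda_r(i)\big).
$$
Since $\lambda_r$ is nondecreasing, it is maximized at $u=\min\{t,u_r\}$. Therefore
$$
\Phi_r(t)=M_r(t)\quad\text{for }t\le u_r,\qquad
\frac{\Phi_r(t+1)}{\Phi_r(t)}=1-\min\Big\{\lambda_r(t),\frac1r\Big\}\quad\text{for all }t. \tag{S.1}
$$
Together with $\lambda_r(t)\le p$, this proves the bounds by the first two terms of the maximum.

Let $r\ge2$, and denote the third term by $W(t)$. Lemma 3.1(c) gives $u_{r-1}\ge u_r$. If $t\le u_r$, then both $\Phi_r(t)=M_r(t)$ and $\Phi_{r-1}(t)=M_{r-1}(t)$, so (6) gives
$$
W(t)=M_r(t+1)\le\Phi_r(t+1).
$$

Now suppose that $t>u_r$. By Lemma 3.1(b), for every $i\ge0$,
$$
\min\Big\{\lambda_{r-1}(i),\frac1{r-1}\Big\}\ge\min\Big\{\lambda_r(i),\frac1r\Big\}.
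$$
By (S.1), the ratio $\Phi_{r-1}(i)/\Phi_r(i)$ is thus nonincreasing in $i$, and so is $W(i)/\Phi_r(i)$. Hence
$$
\frac{W(t)}{\Phi_r(t)}\le\frac{W(u_r)}{\Phi_r(u_r)}=1-\lambda_r(u_r)\le1-\frac1r=\frac{\Phi_r(t+1)}{\Phi_r(t)} .
$$
This proves the remaining bound. ∎

**Proof of Theorem 4.1(a).** We show that
$$
Z_t=G_t\,\Phi_{r_t}(T-t),\qquad 0\le t\le T,
$$
is a supermartingale. Condition on the first $t<T$ steps. If $G_t=0$, then $Z_t=Z_{t+1}=0$ by monotonicity of $f$.

Otherwise $r=r_t\ge1$. Let $v_1,\dots,v_N$ be the remaining elements in rank order, and put
$$
x_j=\min\{1,\ f(v_j\mid S_t)/G_t\},\qquad I=\{j:v_j\in O\}.
$$
Then $G_{t+1}=(1-x_J)G_t$ and $r_{t+1}=r-\mathbf 1(J\in I)$. Also $\sum_{j\in I}x_j\ge1$, either because one of its terms equals one or by (3).

Apply Lemma S.1 with $\gamma=1$, $A=\Phi_r(T-t-1)$, and $B=\Phi_{r-1}(T-t-1)$. By Lemma S.2, $A\ge B$ and the resulting maximum is at most $\Phi_r(T-t)$. The conditional expectation of $Z_{t+1}$ is therefore at most $Z_t$.

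Finally, $Z_T=G_T$, because $\Phi_r(0)=1$ for $r\ge1$ and $G_T=0$ when $r_T=0$. Hence $\mathbb E[G_T]\le Z_0=\Phi_k(T)\,\mathrm{OPT}_k$. ∎

**Proof of Theorem 4.1(b).** Let $u$ attain the maximum defining $\Phi_k(T)$, and put $\ell=T-u$. If $k=1$, then $\ell=0$. If $\ell\ge1$, put $\eta=1/k+1/n$, which is below one for large $n$. If $\ell=0$, the value of $\eta$ plays no role.

Consider a grid with $\ell+1$ rows and $k$ columns. Each cell in row $i\le\ell$ has weight $\eta(1-\eta)^{i-1}/k$, and each cell in the last row has weight $(1-\eta)^\ell/k$. The total weight is one. For large $n$, let $V$ consist of the $k$ columns, $\lfloor\sqrt n\rfloor$ copies of each of the first $\ell$ rows, and enough copies of the empty set to make $|V|=n$. Let $f(S)$ be the weight covered by $S$. The columns cover the grid, so $\mathrm{OPT}_k=1$.

Suppose that $i\le\ell$ and that the first $i-1$ steps selected copies of rows $1,\dots,i-1$. Each copy of row $i$ then has gain $\eta(1-\eta)^{i-1}$. This strictly exceeds the gain $(1-\eta)^{i-1}/k$ of a column and the gain of every other row. The sample misses all copies of row $i$ with probability at most $(1-m/n)^{\lfloor\sqrt n\rfloor}\to0$. With probability tending to one, the first $\ell$ steps therefore cover exactly the first $\ell$ rows.

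From then on, each unselected column has gain $(1-\eta)^\ell/k$, and every other element has gain zero. If $y$ columns remain, the sample misses all of them with probability tending to $q^y$. Otherwise one of them is selected. Over the last $u$ steps, the number of remaining columns thus converges in law to the chain $Y$ started at $k$. Consequently,
$$
\mathbb E[1-f(S_T)]\longrightarrow\Big(1-\frac1k\Big)^\ell\,\frac{\mathbb E[Y_u]}k=\Phi_k(T),
$$
as claimed. ∎

### S.1.3 Proofs of Theorem 4.2, Corollary 4.1, and Proposition 5.1

**Proof of Theorem 4.2.** We first show that
$$
\Gamma(c,\beta)=\max_{0\le\tau\le\beta}e^{\tau-\beta}\rho_c(\tau). \tag{S.2}
$$
The derivative of $\tau+\log\rho_c(\tau)$ is
$$
1-\frac{1-e^{-c\rho}}{\rho},\qquad\rho=\rho_c(\tau). \tag{S.3}
$$
As $\tau$ increases from $0$ to $\infty$, this decreases strictly from $e^{-c}$ to $1-c$. For $c\le1$ it is always positive. For $c>1$ it changes sign where $\rho_c(\tau)=\rho_*$. By (8), this happens when
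$$
(e^c-1)e^{-c\tau}=e^{c\rho_*}-1=\rho_*e^{c\rho_*},
$$
that is, at $\tau=\tau_*$. The maximum in (S.2) is therefore attained at $\min\{\beta,\tau_*\}$, which agrees with (10).

For (a), take $q=e^{-c/k}$, so that $p\le c/k\le m/n$. Lemma 3.2 and $1-1/k\le e^{-1/k}$ give $\Phi_k(T)\le\Gamma(c,T/k)$. Now apply Theorem 4.1(a).

For (b), note from (10) that $\Gamma$ is nonincreasing in $\beta$. By (a), the ratio is always at least $1-\Gamma(c,\beta)$. Conversely, fix $k>c$ and let $n\to\infty$. Theorem 4.1(b) with $p=c/k$ gives ratios tending to $1-\Phi_k(T)$. Here $q=e^{-c_k/k}$, with $c_k=-k\log(1-c/k)$.

Now let $k\to\infty$, so that $c_k\to c$ and $T/k\to\beta$. By Lemma 3.2 and the continuity of (8),
$$
\max_{0\le u\le T}\Big|\Big(1-\frac1k\Big)^{T-u}M_k(u)-e^{u/k-\beta}\rho_c(u/k)\Big|\longrightarrow0 .
$$
Together with (S.2), this gives
$$
\Phi_k(T)\longrightarrow\Gamma(c,\beta), \tag{S.4}
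$$
which proves (b). The derivation of (S.4) used only that $-k\log q\to c$ and $T/k\to\beta$. ∎

**Proof of Corollary 4.1.** By Theorem 4.2, $R(\varepsilon)=1-\Gamma(c,1)$. We have $\tau_*\ge1$ exactly when (S.3) is nonnegative at $\tau=1$. Since $\rho_c(1)=\log(2-\varepsilon)/c$, this condition is
$$
c\le\psi(1-e^{-c}),\qquad\text{where}\quad\psi(z)=\frac{(1+z)\log(1+z)}z .
$$
On $(0,1)$, the function $\psi$ increases from $1$ to $2\log2$, with $\psi'(z)=(z-\log(1+z))/z^2\le1/2$. Thus $c-\psi(1-e^{-c})$ is strictly increasing and has a unique zero, which defines $\varepsilon_0$. The two formulas now follow from (10).

For the expansion, put $a=1-\rho_*$, so that $a=e^{-c\rho_*}=\varepsilon e^{ca}$. For large $c$ we have $\rho_*\ge1/2$, and so $ca\le ce^{-c/2}\to0$. It follows first that $a=O(\varepsilon)$, and then that $a=\varepsilon+c\varepsilon^2+O(c^2\varepsilon^3)$. Therefore
$$
\log\big(e\,\Gamma(c,1)\big)=a+\log(1-a)+\frac1c\log\frac{1-\varepsilon}{1-a}
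=-\frac{\varepsilon^2}2+\varepsilon^2+O(c\varepsilon^3),
$$
which gives the stated expansion.

Finally, $\Gamma(c,1)$ is continuous in $c$ and tends to one as $c\to0$. It exceeds $1/e$ for every $c$, because (S.3) is positive at $\tau=0$. The smallest $c$ with $\Gamma(c,1)\le1/e+\delta$ thus tends to infinity as $\delta\to0$, and it satisfies $(1+o(1))e^{-2c}/(2e)=\delta$. Solving for $c$ gives the last claim. ∎

**Proof of Proposition 5.1.** Apply Theorem 4.2(a) with $c=1$, and note that
$$
\Gamma(1,\beta)=\log\big(1+(e-1)e^{-\beta}\big)\le(e-1)e^{-\beta}.
$$
For integer valued $f$, Markov's inequality gives $\mathbb P(f(S_T)<Q)\le\min\{1,(e-1)Qe^{-T/k}\}$. Summing over $T\ge0$ bounds the expected number of steps by
$$
1+\int_0^\infty\min\{1,(e-1)Qe^{-t/k}\}\,dt=1+k\big(\log Q+\log(e-1)+1\big).
$$
Since $\log(e-1)<0.55$, the claim follows. ∎

### S.1.4 Proof of Theorem 6.1

Take $p=m/n=O(1/k)$ and $b=e^{-2c\beta}/2$. Let $k$ be large enough that $p\le1/2$ and $bk\ge2$.

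We first show that many optimal elements remain unselected. Since $n\ge2T$, each remaining element is sampled with probability at most $2p$ at each step. The conditional mean of $r_{t+1}$ is therefore at least $(1-2p)r_t$. Let $\xi_t$ be $r_{t+1}$ minus its conditional mean. The $\xi_t$ are martingale differences bounded by one in absolute value, and iterating gives
$$
r_T\ge(1-2p)^Tk+\sum_{t=0}^{T-1}(1-2p)^{T-1-t}\xi_t .
$$
The sum has variance at most $T$, and $(1-2p)^T\to2b$. By Chebyshev's inequality, $\mathbb P(r_T<bk)=O(1/k)$.

Next, put $\zeta=\max\{p,1/(bk)\}^2=O(k^{-2})$. For $0\le z\le1/2$, the inequality $\log(1-z)\ge-z-z^2$ gives
$$
1-\gamma z\le e^{-\gamma z}\le e^{z^2}(1-z)^\gamma .
$$
Let $r\ge bk$ and $s\ge0$, and take $A=\Phi_r(s)^\gamma$ and $B=\Phi_{r-1}(s)^\gamma$. The three terms of the maximum in Lemma S.1 are then at most $e^\zeta$ times, respectively,
$$
\Big(\big(1-\tfrac1r\big)\Phi_r(s)\Big)^\gamma,\qquad
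\big(q\,\Phi_r(s)\big)^\gamma,\qquad
q^r\Phi_r(s)^\gamma+(1-q^r)\Big(\big(1-\tfrac1r\big)\Phi_{r-1}(s)\Big)^\gamma .
$$
By Lemma S.2 and the concavity of $z\mapsto z^\gamma$, each of these is at most $\Phi_r(s+1)^\gamma$.

Define $x_j$ and $I$ as in the proof of Theorem 4.1(a). Condition (11) and monotonicity give $\sum_{j\in I}x_j\ge\gamma$. Since $r_t$ is nonincreasing, the argument of that proof shows that
$$
e^{-\zeta t}\,G_t\,\Phi_{r_t}(T-t)^\gamma\,\mathbf 1(r_t\ge bk),\qquad0\le t\le T,
$$
is a supermartingale. Using $G_T\le\mathrm{OPT}_k$, $\zeta T\to0$, and (S.4), we conclude that
$$
\frac{\mathbb E[G_T]}{\mathrm{OPT}_k}\le e^{\zeta T}\Phi_k(T)^\gamma+\mathbb P(r_T<bk)\longrightarrow\Gamma(c,\beta)^\gamma .
$$
This proves the guarantee.

For tightness, let $p=c/k$ and $T=\lceil\beta k\rceil$. Take the coverage function $f$ from the proof of Theorem 4.1(b), and define $f_\gamma=1-(1-f)^\gamma$. This function is monotone and has optimum one.

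We check (11). Fix disjoint $S$ and $\Omega$, and put $g=1-f(S)$ and $\Delta=f(S\cup\Omega)-f(S)$. If $g=0$, both sides of (11) vanish. Otherwise, concavity of $z\mapsto z^\gamma$ gives $f_\gamma(v\mid S)\ge\gamma g^{\gamma-1}f(v\mid S)$. By submodularity of $f$ and $(1-z)^\gamma\ge1-z$ on $[0,1]$,
$$
\sum_{v\in\Omega}f_\gamma(v\mid S)\ge\gamma g^{\gamma-1}\Delta\ge\gamma\big(g^\gamma-(g-\Delta)^\gamma\big)=\gamma\big(f_\gamma(S\cup\Omega)-f_\gamma(S)\big).
$$

Since $f_\gamma$ is a strictly increasing function of $f$, SG makes the same choices on both. For fixed $k$, as $n\to\infty$ with $m/n\to p$, its expected gap on $f_\gamma$ therefore tends to $\mathbb E[X_k^\gamma]$, where
$$
X_k=\Big(1-\frac1k\Big)^\ell\,\frac{Y_u}k\in[0,1],\qquad\mathbb E[X_k]=\Phi_k(T).
$$

It remains to show that $X_k$ concentrates. By (6), the sequence $D_{Y_i}^{u-i}$, for $0\le i\le u$, is a martingale ending at $Y_u$. Given $Y_i=y\ge1$, its next value is one of two numbers that differ by $d_y^{u-i-1}\le1$. Given $Y_i=0$, it stays at zero. Hence $\operatorname{Var}(Y_u)\le T$, and $\operatorname{Var}(X_k)=O(1/k)$. By (S.4), $X_k\to\Gamma(c,\beta)$ in probability, so $\mathbb E[X_k^\gamma]\to\Gamma(c,\beta)^\gamma$. Choosing $n$ sufficiently large for each $k$ gives the required sequence. ∎
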